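# Multi-scale shaping potentials: Theory and application to recoverable Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of finding a potential function so good that maximizing the immediate shaped reward is nearly optimal. We show that the horizon can be replaced, up to logarithmic factors, by the time needed to retrace a single step. Suppose that we are given upper bounds on the round-trip times of the m transitions of a finite discounted MDP, and that these bounds average at most D along every policy. Then a potential whose myopic policy loses at most ε per step can be computed deterministically in Õ(mD/ε) arithmetic operations. The potential is assembled from features at all distance scales. When every round trip takes at most D expected steps, we also obtain learning guarantees. With a simulator, Õ(D²/ε²) samples per state-action pair suffice, and for long horizons this is optimal up to logarithmic factors. Without a simulator or resets, in a connected MDP with boundedly many outcomes per action, Õ(D³/ε²) steps per pair suffice, whatever the diameter.

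## 1 Introduction

A sequential decision problem is hard because an action may pay off long after it is taken. Reward shaping tries to bring the payoff forward. [Ng et al., 1999] proved that adding γΦ(s′) − Φ(s) to the reward preserves optimal policies for every potential Φ. If Φ is the optimal value function, the agent need not look ahead at all. But computing that function is the original problem. Can a good potential be found without paying for the long horizon that it is meant to remove?

Ng et al. proposed that learning a rough potential should lead to a multi-scale method for approximating values, and left this for future work. Later theory has mostly measured the benefit of a potential that is already given [Laud and DeJong, 2003, Cheng et al., 2021, Gupta et al., 2022]. Potentials have been computed from coarse models [Marthi, 2007, Grześ and Kudenko, 2008], and multigrid and wavelet methods have been applied to values [Chow and Tsitsiklis, 1991, Mahadevan and Maggioni, 2005]. These works do not give a nearly linear bound, uniform in the horizon, for finding a good policy.

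Consider a maze with n cells, noisy moves and arbitrary bounded rewards, where the horizon H and the diameter are both of order n. Ask for a policy that loses a small constant amount per step. The standard guarantees are all at least quadratic in n:

- *Computation.* Value iteration takes about H sweeps. Primal-dual methods pay for the horizon or a mixing time [Jin and Sidford, 2020]. Interior point methods avoid the horizon but take at least quadratic time [van den Brand et al., 2021]. Almost linear time is known for evaluating a *fixed* policy [Cohen et al., 2017, Ahmadinejad et al., 2019].

- *Simulation.* The number of samples per state-action pair is proportional to H [Azar et al., 2013, Li et al., 2020] or to the span of the optimal bias function [Zurek and Chen, 2024]. Bounds in terms of the one-step variation of the value function, such as the regret bounds of [Zanette and Brunskill, 2019], retain the horizon in their lower-order terms.

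- *Exploration.* An agent that must walk to its samples is charged up to a diameter for each one [Tarbouriech et al., 2021].

Yet the maze has a simple local property: any one step can be undone, and redone, in a constant expected number of steps. We prove that this property makes all three costs nearly linear in n. No mixing assumption or geometric structure is needed. For computation, the property need only hold on average, provided that we are told which transitions are slow to retrace. A few irreversible events, such as reaching subgoals, are therefore allowed.

Section 2 defines round-trip times. Section 3 states and proves the computational result. Section 4 applies it to learning. Section 5 relates the proofs to techniques from network optimization and discusses their limits.

## 2 Preliminaries

### 2.1 Definitions

We consider a finite MDP M with transition probabilities P_sa(s′), rewards R(s,a) ∈ [−1,1], and discount γ ∈ (0,1). The available actions may depend on the state. The **horizon** is H = 1/(1−γ). A **transition** is a triple (s,a,s′) with P_sa(s′) > 0. There are n states, q state-action pairs and m transitions.

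We write V^π for the value of a policy, V* for the optimal value, and V_r for the optimal value when R is replaced by another reward function r. A policy is **ε-optimal** if V^π ≥ V* − εH at every state. Thus ε ∈ (0,1] is a loss *per step*. Output policies are stationary and deterministic. Policies used in the analysis may depend on the history.

For a potential Φ, put PΦ(s,a) = Σ_{s′} P_sa(s′)Φ(s′). The **expected shaped reward** is

$$R_\Phi(s,a)=R(s,a)+\gamma P\Phi(s,a)-\Phi(s).$$

A policy is **myopic** for Φ if it maximizes R_Φ(s,·) at every state. The shaping terms telescope, so for every policy [Ng et al., 1999],

$$V^\pi(s)=\Phi(s)+\mathrm E\Big[\sum_{t\ge0}\gamma^tR_\Phi(s_t,a_t);\ \pi,s\Big].\tag{1}$$

Running times count real arithmetic operations, including exponentials and logarithms. The notation Õ hides factors polylogarithmic in the size of the problem, the horizon, and the other parameters displayed.

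### 2.2 Round Trips

Let τ be the time of the first visit to x, possibly infinite. The **travel time** from s to x is

$$d(s,x)=\min_\pi \mathrm E\Big[\sum_{t<\tau}\gamma^t;\ \pi,s\Big]=H\big(1-\max_\pi \mathrm E[\gamma^\tau;\ \pi,s]\big).$$

It is at most H, and at most the least expected number of steps from s to x.

A **length function** assigns a number ℓ(s,a,s′) ≥ 1 to each transition. Let ℓ̄(s,a) be its expectation over s′. We call ℓ **valid** if ℓ(s,a,s′) ≥ d(s,s′) + d(s′,s) for every transition. It has **mean at most D** if, for every policy and start state,

$$\mathrm E\Big[\sum_{t\ge0}\gamma^t\,\bar\ell(s_t,a_t)\Big]\le DH.$$

The constant 2H is always a valid length, so every MDP admits D = 2H. We are interested in the case where D is far smaller.

For D ≥ 1, we call M **D-recoverable** if, for every transition, one can go from s to s′ and back in at most D expected steps, counted without discounting. Then ℓ ≡ D is valid and has mean D.

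For example, take any maze in which a move succeeds with probability 0.8 and otherwise goes in a random direction. An agent heading for a given cell reduces its distance to that cell by at least 0.6 per step in expectation. The maze is therefore 4-recoverable, whatever its size. Now add j flags, each collected once and for all by a separate action. Give the collecting transitions length 2H and all others length 4. These lengths are valid and have mean at most 4 + 2j.

## 3 Main results

When steps can be retraced, neighboring states have similar values, although distant states may not. Such a function can be written as a sum of bumps of all widths, each with height roughly proportional to its width. Changing the coefficient of a wide bump moves the potential a long way but barely changes any shaped reward. In these coordinates, large corrections cost no more than small ones.

**Theorem 1** *There is a deterministic algorithm that takes an MDP, numbers D and ε, and a valid length function with mean at most D, and in Õ(mD/ε) operations returns a potential Φ satisfying*

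$$\max_a R_\Phi(s,a)\ge0\ \text{ for all } s,\qquad R_\Phi(s,a)\le\frac{\varepsilon}{D}\,\bar\ell(s,a)\ \text{ for all } s,a.\tag{2}$$

*Consequently, every policy π that is myopic for Φ satisfies V\* − εH ≤ Φ ≤ V^π, and is ε-optimal.*

The second condition in (2) is convex. The first is not, and it must hold at every state, since one bad state can trap the policy. The proof has three steps: values vary slowly, slowly varying functions have good coordinates, and rough optimization in those coordinates can be repeated to enforce the first condition.

We use two published results.

**Sparse covers** [Awerbuch et al., 1998]. Given an undirected graph of size m with positive edge lengths, and a radius ρ, one can compute deterministically in Õ(m) operations a family of vertex sets, called clusters, with the following properties for some b = O(log m). Every ball of radius ρ lies in a cluster. Any two vertices of a cluster are within distance bρ. Every vertex lies in at most b clusters.

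**Box-simplex games** [Sherman, 2017b, Jambulapati and Tian, 2023]. Suppose that x ∈ [−1,1]^N minimizes, and a probability vector w maximizes, the payoff w·Gx + c·x − h·w. Here c and h are arbitrary, and every row of G has 1-norm at most W. For η ≤ W, a pair with duality gap at most η can be computed deterministically in Õ(W/η) iterations. Each iteration multiplies by G and Gᵀ and does linear additional work.

Call a function V on states **B-smooth** if |V(s)| ≤ BH for every state, and |V(s) − V(s′)| ≤ Bℓ(s,a,s′) for every transition.

**Lemma 2** *Let ℓ be valid with mean at most D. If |r| ≤ 1 + θℓ̄ for some θ ≥ 0, then V_r is 2(1+θD)-smooth.*

**Proof:** Put C = 1 + θD. Under any policy the expected discounted sum of |r| is at most CH. In particular, |V_r| ≤ CH.

Fix a transition with s ≠ s′, and take policies attaining d(s,s′) and d(s′,s). Their expected discounts on arrival are g = 1 − d(s,s′)/H and g′ = 1 − d(s′,s)/H. Let c be the expected discounted sum of |r| on the way from s to s′. Shuttling between the two states forever accumulates at least c/(1−gg′). Hence

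$$c\le CH(1-gg')\le CH\big((1-g)+(1-g')\big)\le C\ell(s,a,s').$$

Traveling to s′ and then acting optimally shows that

$$V_r(s)\ge -c+gV_r(s')\ge V_r(s')-c-(1-g)CH\ge V_r(s')-2C\ell(s,a,s').$$

The same argument applies with s and s′ exchanged. □

**Lemma 3** *For any length function, one can construct in Õ(m) operations nonnegative features ψ_i, of which Õ(1) are nonzero at each state, such that for some α = Õ(1):*

*(a) Every 1-smooth function equals Σ_i z_iψ_i with all |z_i| ≤ 1.*

*(b) Σ_i ψ_i(s) ≤ αH for every state, and Σ_i |ψ_i(s) − ψ_i(s′)| ≤ αℓ(s,a,s′) for every transition.*

**Proof:** Regard each transition as an undirected edge of length ℓ, and let dist be the shortest-path distance. Put K = ⌈log₂H⌉. At level 0, take the singletons as clusters. At each level j = 1,…,K, take a sparse cover of radius 2^j. For a cluster C at level j, define

$$u_C(s)=\min\{2^j,\ \mathrm{dist}(s,S\setminus C)\},\qquad \varphi_C(s)=u_C(s)\Big/\sum_{C'\text{ at level }j}u_{C'}(s).$$

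Here S is the set of states. Each u_C vanishes outside C and is computed by Dijkstra's algorithm on the edges meeting C.

The denominator is at least 2^j. Each u_C is 1-Lipschitz for dist, and at most 2b clusters contain s or s′. Therefore

$$\sum_{C\text{ at level }j}|\varphi_C(s)-\varphi_C(s')|\le 4b\,2^{-j}\,\mathrm{dist}(s,s').\tag{3}$$

The features are of two kinds. For each C at level K, take Hφ_C. For each j < K and each intersecting pair C, C′ at levels j and j+1, take 3b2^jφ_Cφ_{C′}. At most b + b²K features are nonzero at a state.

For (a), let V be 1-smooth. Choose a state x_C in each cluster, and set V_j = Σ_C V(x_C)φ_C, summing over level j. Then V_0 = V. Since the φ_C at each level sum to one,

$$V_j-V_{j+1}=\sum_{C,C'}\big(V(x_C)-V(x_{C'})\big)\varphi_C\varphi_{C'}.$$

When C and C′ intersect, the coefficient has absolute value at most b2^j + b2^{j+1} = 3b2^j. The coefficients of V_K have absolute value at most H. Summing over j proves (a).

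For (b), the features at a state sum to at most (6b+1)H. The 1-distance between two product distributions is at most the sum of the distances between their factors. So by (3), each j < K contributes at most 18b² dist(s,s′) to the second sum, and level K contributes at most 4b dist(s,s′). Take α = 18b²K + 7b. □

The next lemma solves a linear program almost exactly, at the price of a modest change in its right-hand side. The accuracy of the objective enters the cost only through a logarithm.

**Lemma 4** *Let v(x) = Gx − h vanish somewhere on X = [−1,1]^N, where every row of G has 1-norm at most 1. Given a vector c, θ ∈ (0,1] and Γ ∈ (0,‖c‖₁], put J = ⌈log₂(2‖c‖₁/Γ)⌉. With Õ(J²/θ) iterations of the game solver, one can find x ∈ X such that ‖v(x)‖_∞ ≤ θ and*

$$c\cdot x\le c\cdot x'+\Gamma\quad\text{for every }x'\in X\text{ with }v(x')=v(x).$$

**Proof:** Let g(y) = min_{x∈X} [c·x + y·v(x)], θ_j = jθ/J and Γ_j = 2^{1−j}‖c‖₁. We construct pairs (x_j, y_j) satisfying

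$$\|v(x_j)\|_\infty\le\theta_j,\qquad c\cdot x_j+y_j\cdot v(x_j)\le g(y_j)+\Gamma_j.\tag{4}$$

This holds for j = 0 with y_0 = 0 and x_0 any zero of v. The algorithm does not need to know x_0.

Given y_j, put W = 3JΓ_j/(2θ). Consider the game in which the minimizer chooses x ∈ X, the maximizer mixes over the vectors Δ ∈ {0, ±We_1, ±We_2, …}, and the payoff is

$$c\cdot x+(y_j+\Delta)\cdot v(x)-\theta_j\|\Delta\|_1.$$

Here the e_i are the coordinate vectors. Solve this game to duality gap Γ_j/2, which takes Õ(J/θ) iterations. Let x_{j+1} be the minimizer's strategy, let Δ̄ be the mean of the maximizer's mixture, and set y_{j+1} = y_j + Δ̄.

Write E = max{0, ‖v(x_{j+1})‖_∞ − θ_j}. The mean of ‖Δ‖₁ is at least ‖Δ̄‖₁, so the bound on the gap gives

$$c\cdot x_{j+1}+y_j\cdot v(x_{j+1})+WE\ \le\ g(y_{j+1})-\theta_j\|\bar\Delta\|_1+\Gamma_j/2.\tag{5}$$

The left side is at least g(y_j) + WE. Substituting x_j into the minimum that defines g(y_{j+1}), and using (4), shows that the right side is at most g(y_j) + 3Γ_j/2. Thus E ≤ θ/J, which is the first part of (4) for j+1.

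Since ‖Δ̄‖₁ ≤ W, we also have Δ̄·v(x_{j+1}) ≤ θ_j‖Δ̄‖₁ + WE. Adding this to (5) gives the second part.

Return x_J. If v(x′) = v(x_J), then g(y_J) ≤ c·x′ + y_J·v(x_J). By (4), c·x_J ≤ c·x′ + Γ_J, and Γ_J ≤ Γ. □

**Proposition 5** *Let ℓ be any length function, let 0 < δ ≤ B, and let |r| ≤ Bℓ̄. Suppose that V_{r+ξ} is B-smooth whenever |ξ| ≤ δℓ̄. Then in Õ(mB/δ) operations one can compute a potential that equals V_{r+ξ} for some such ξ.*

**Proof:** Dividing r and δ by B, we may assume B = 1. Take variables x = (z,w), with one z_i ∈ [−1,1] for each feature and one w_sa ∈ [−1,1] for each pair. Define Φ_x = Σ_i z_iψ_i and

$$\xi_x(s,a)=\Phi_x(s)-\gamma P\Phi_x(s,a)-r(s,a)-2\bar\ell(s,a)(1+w_{sa}).$$

We make two observations.

First, r + ξ_x + γPΦ_x ≤ Φ_x at every pair. By (1), applied to the reward r + ξ_x, this gives Φ_x ≥ V_{r+ξ_x}.

Second, for every ξ with |ξ| ≤ δℓ̄, there is an x′ with ξ_{x′} = ξ and Φ_{x′} = V_{r+ξ}. Indeed, V = V_{r+ξ} is 1-smooth, so Lemma 3(a) supplies z′. The quantity V(s) − γPV(s,a) − r(s,a) − ξ(s,a) is nonnegative by the Bellman equation. It is at most (1+ℓ̄) + ℓ̄ + ℓ̄ ≤ 4ℓ̄, so a suitable w′ exists.

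Put v(x) = ξ_x/((2α+2)ℓ̄), coordinate by coordinate. By Lemma 3(b),

$$\sum_i|\psi_i(s)-\gamma P\psi_i(s,a)|\le(1-\gamma)\alpha H+\alpha\bar\ell(s,a)\le2\alpha\bar\ell(s,a).$$

So the matrix of v has rows of 1-norm at most 1. It has Õ(m) nonzero entries. The second observation, with ξ = 0, shows that v has a zero.

Apply Lemma 4 with c·x = Σ_s Φ_x(s), θ = δ/(4α+4) and Γ = δ/2. Since 1 ≤ ‖c‖₁ ≤ αnH, the cost is Õ(m/δ). The output satisfies |ξ_x| ≤ δℓ̄/2. By the second observation,

$$\sum_s\big(\Phi_x(s)-V_{r+\xi_x}(s)\big)\le\delta/2.$$

By the first observation every term is nonnegative, so every term is at most δ/2. Hence

$$e(s)=\Phi_x(s)-\max_a\big[r+\xi_x+\gamma P\Phi_x\big](s,a)$$

lies in [0, δ/2]. The potential Φ_x solves the Bellman equation for the reward r + ξ_x + e, and |ξ_x + e| ≤ δℓ̄. □

**Proof (of Theorem 1):** Take δ = ε/(2D), r = R − δℓ̄ and B = 4. If |ξ| ≤ δℓ̄, then |r+ξ| ≤ 1 + (ε/D)ℓ̄, so V_{r+ξ} is 4-smooth by Lemma 2. Proposition 5 returns Φ = V_{R−ζ} for some ζ with 0 ≤ ζ ≤ (ε/D)ℓ̄.

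The Bellman equation for Φ reads max_a [R_Φ − ζ](s,a) = 0, which implies (2). By (1), the first part of (2) gives V^π ≥ Φ for myopic π, and the second gives V* ≤ Φ + εH. □

**Corollary 6** *In a D-recoverable MDP, a policy whose long-run average reward is within ε of optimal from every state can be computed in Õ(mD/ε) operations.*

**Proof:** Apply Theorem 1 with ℓ ≡ D, H = 8Dn/ε and accuracy ε/2. Along any trajectory, R has the same long-run expected average as

$$R+P\Phi-\Phi=R_\Phi+(1-\gamma)P\Phi.$$

The potential is 4-smooth, so the last term varies by at most 4Dn/H = ε/2 within a connected component. The term R_Φ is at most ε/2 for all actions and is nonnegative for myopic ones. □

**Remark 1 (Checking the answer):** Condition (2) can be verified in O(m) operations. It implies ε-optimality for any lengths with mean at most D, valid or not. For a recoverable MDP we therefore need no side information: try ℓ ≡ D for D = 1, 2, 4, … until the check succeeds.

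**Remark 2 (Local backups are not enough):** Take a path of 2L+1 states with deterministic moves, H = L ≥ 2, and reward 1 per step at just one of its ends. This MDP is 2-recoverable. A policy that turns the wrong way at the center loses γ^L H ≥ H/4. So for ε < 1/4, a method that passes information one transition per sweep needs Ω(H) sweeps. Theorem 1 uses Õ(1/ε) passes over the features.

## 4 Application to learning

We now suppose that the rewards are known but the transition probabilities are not. In this section lengths depend only on the pair, so ℓ = ℓ̄, as they do for a D-recoverable MDP. Some such restriction is needed. The standard instances that require order H/ε² samples per pair [Azar et al., 2013] make only a constant number of irreversible transitions, one of them a rare outcome.

We first allow a simulator, which draws s′ from P_sa for any requested pair.

**Theorem 7**

- *(Sufficiency) Suppose that the learner is given valid lengths ℓ(s,a) with mean at most D. Then O(D²ε⁻² log(2qHD/(εp))) samples per pair suffice to find an ε-optimal policy with probability at least 1 − p. If each pair has at most k outcomes, then O(D²ε⁻²(k + log(q/p))) samples per pair also suffice, with only Õ(mD/ε) operations after tallying them.*

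- *(Necessity) Let L be a positive multiple of 4, D = 6L, H ≥ L², and ε ≤ 1/600. Let n be a multiple of L, and let every state have the same set of at least two actions. Any learner that achieves E max_s (V\*(s) − V^π(s)) ≤ εH on all D-recoverable MDPs of this size, with two outcomes per pair, needs a budget of Ω(qD²/ε²) samples.*

Necessity is proved in Appendix A. For sufficiency, let P̂ be the empirical model from N samples per pair. This model may miss transitions, so we cannot assume that it has short round trips. The next lemma shows that its values are smooth nonetheless. Put β = ε/(16D).

**Lemma 8** *Let Φ be the optimal value of the empirical MDP with reward R − ζ, where 0 ≤ ζ ≤ εℓ/(2D). Let λ be the least number ≥ 2 for which Φ is λ-smooth in M. Suppose that*

$$|(\hat P-P)\Phi|\le\beta\lambda\ell\quad\text{at every pair.}\tag{6}$$

*Then λ ≤ 4, and every policy that is myopic for Φ under R and P̂ is ε-optimal in M.*

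**Proof:** Put ξ = γ(P̂ − P)Φ. The Bellman equation shows that Φ = V_{R−ζ+ξ} in the *true* MDP. By Lemma 2,

$$\lambda\le2(1+\varepsilon/2+\beta\lambda D)\le3+\lambda/8.$$

Thus λ ≤ 4 and |ξ| ≤ εℓ/(4D).

The empirical shaped reward is R_Φ + ξ. It is at most ζ for all actions and is nonnegative for myopic ones. So R_Φ ≤ 3εℓ/(4D) for all actions, and R_Φ ≥ −εℓ/(4D) for myopic ones. Now apply (1). □

**Proof (of sufficiency):** Suppose first that each pair has at most k outcomes. Hoeffding's inequality, with a union bound over sets of outcomes, gives

$$\Pr\big(\|\hat P_{sa}-P_{sa}\|_1>\beta\big)\le2^ke^{-N\beta^2/2}.\tag{7}$$

With the stated N, all these distances are at most β with probability at least 1 − p. Then (6) holds for every Φ in Lemma 8, because |Φ(s′) − Φ(s)| ≤ λℓ(s,a) on the support of P_sa. All these potentials are therefore 4-smooth, also in the empirical MDP. Apply Proposition 5 to that MDP with δ = ε/(4D), r = R − δℓ and B = 4. Lemma 8 applies to the output.

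With no bound on the outcomes, let Φ be the exact optimal value of the empirical MDP, so that ζ = 0. We verify (6) by the leave-one-out device of [Agarwal et al., 2020, Li et al., 2020].

Fix a pair (s,a). Let Φ_u be the empirical optimal value when this action instead pays u and ends the process. Then Φ_u is independent of the samples from (s,a), and ‖Φ_u − Φ_{u′}‖_∞ ≤ |u − u′|. Moreover, Φ_u = Φ when u = R(s,a) + γP̂Φ(s,a), a number in [−H,H].

Take a grid in [−H,H] with spacing β/3. For each grid point, except with probability 2exp(−Nβ²/8), the error |(P̂ − P)Φ_u(s,a)| is at most β/4 times the range of Φ_u on the support of P_sa. With the stated N, this holds for all pairs and grid points with probability at least 1 − p. Using the nearest grid point,

$$|(\hat P-P)\Phi(s,a)|\le\frac\beta4\Big(2\lambda\ell+\frac{2\beta}3\Big)+\frac{2\beta}3\le\frac{\beta\lambda\ell}2+\beta\le\beta\lambda\ell.\qquad\square$$

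An agent without a simulator must travel to its samples. A distance-based potential can guide it, and the total travel turns out to be small even when the diameter is large. Call M **connected** if its transitions form a connected undirected graph.

**Theorem 9** *Let M be connected and D-recoverable, with at most k outcomes per pair, where D and k are known. There is an agent that follows a single trajectory and, with probability at least 1 − p, stops within*

$$O\big(qD^3\varepsilon^{-2}(k+\log(q/p))\big)$$

*steps with data that have the following property. For every discount and every reward function in [−1,1], an ε-optimal policy can be computed from the tallied data in Õ(mD/ε) operations.*

**Proof:** Let N = ⌈2β⁻²(k + ln(2q/p))⌉, and estimate each P_sa from its first N samples. By (7), all estimates are within β in 1-norm except with probability p/2. By the preceding proof, such estimates suffice for every reward and discount. It remains to bound the time needed to collect them. In the analysis we stop the process if an inaccurate estimate is ever completed.

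Call a state *open* if one of its actions has fewer than N samples, and let U be the set of open states. At an open state, the agent tries such an action. Elsewhere it *travels*, by choosing an action that minimizes P̂f_U. Here f_U is the least expected time to reach U under P̂. This is the myopic rule for unit costs and the potential −f_U.

*Travel makes progress.* Let h be the least expected time to reach U under P. It is finite and changes by at most D across any transition. At a state outside U, a best action for h has P̂h ≤ h − 1 + βD ≤ h − 1/2. Hence f_U ≤ 2h is finite.

Let λ be the largest change in f_U across a true transition. The Bellman equation for f_U gives

$$f_U(s)\le1+\beta\lambda+Pf_U(s,a)$$

for every pair with s outside U, and the inequality is trivial inside U. Sum it along a fastest policy between the endpoints of a transition, in either direction. This gives λ ≤ (1+βλ)D, so λ ≤ 2D. Thus a travel step changes f_U by at most 2D in absolute value, and its expected change is at most −1 + 2βD ≤ −1/2.

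*Trials undo little progress.* There are qN trials. A trial at s raises the current value of f_U from 0 to at most 2D(1 + ρ_s) if it closes s, and to at most 2D otherwise. Here ρ_s is the number of edges from s to the nearest state that remains open. Put ρ_s = 0 for the last state to close.

For j ≥ 1, any two states with ρ_s ≥ j are at least j edges apart. The sets of states at distance less than j/2 from them are disjoint, and each has at least j/2 members. So there are at most 2n/j such states, and Σ_s ρ_s ≤ 2n(1 + ln n). The total increase caused by trials is at most

$$Z=2DqN+4Dn(1+\ln n)=O(DqN).$$

The current value of f_U starts at 0 and is never negative. If t = ⌈4Z⌉ travel steps occur, their changes must therefore sum to at least −t/4. By Azuma's inequality this has probability at most exp(−t/(128D²)) ≤ p/2. Otherwise the agent stops within qN + t steps. □

## 5 Discussion and Conclusions

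For recoverable MDPs, we have shown that the multi-scale approach proposed by [Ng et al., 1999] yields a potential that makes lookahead unnecessary. At fixed D and fixed accuracy per step, its cost is nearly linear in the size of the model. The ability to return to earlier states has been studied as a safety requirement [Moldovan and Abbeel, 2012]. Our results show that its one-step form also controls the cost of planning and learning.

Several ingredients come from other subjects. Preconditioning by a multi-scale description of a metric is the method of [Sherman, 2017a] for undirected minimum-cost flow. Lemma 3 is a version, on the side of potentials, of the construction from sparse covers in [Rozhoň et al., 2022]. MDPs were treated as box-simplex games by [Jin and Sidford, 2020], with a box whose size depends on the horizon or mixing time. Lemma 4 is in the spirit of the variational principle of [Ekeland, 1974] and of recursive regularization [Allen-Zhu, 2018]. The agent in Theorem 9 follows the known-state scheme of [Kearns and Singh, 2002], and the bound on Σρ_s is the nearest-neighbor estimate of [Rosenkrantz et al., 1977].

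What lets these tools work for stochastic control is that Lemma 2 survives changes in the reward. Optimization error and sampling error can both be treated as such changes. The computed potential is then the exact value function of a nearby problem, and so it prescribes an action at every state.

The results have limits. They give no improvement when most steps are irreversible, as when the state includes a clock. Nonconstant lengths must be supplied, and we do not know how to find them in nearly linear time. Theorem 9 bounds experience, not the computation spent on replanning, and we have not shown that its factor D³ is necessary.

The running time is also polynomial in 1/ε. Any MDP can be made 2-recoverable without changing its optimal policies: scale its rewards by 1/(4H), and add deterministic moves of reward −1 in both directions along every transition. A polylogarithmic dependence on 1/ε in Theorem 1 would therefore solve all discounted MDPs in nearly linear time.

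## References

[Agarwal et al., 2020] Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

[Ahmadinejad et al., 2019] Ahmadinejad, A., Jambulapati, A., Saberi, A., and Sidford, A. Perron-Frobenius theory in nearly linear time. *SODA*.

[Allen-Zhu, 2018] Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*.

[Awerbuch et al., 1998] Awerbuch, B., Berger, B., Cowen, L., and Peleg, D. Near-linear time construction of sparse neighborhood covers. *SIAM Journal on Computing*, 28(1).

[Azar et al., 2013] Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3).

[Cheng et al., 2021] Cheng, C.-A., Kolobov, A., and Swaminathan, A. Heuristic-guided reinforcement learning. *NeurIPS*.

[Chow and Tsitsiklis, 1991] Chow, C.-S. and Tsitsiklis, J. N. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control*, 36(8).

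[Cohen et al., 2017] Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A. B., Sidford, A., and Vladu, A. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*.

[Ekeland, 1974] Ekeland, I. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47(2).

[Grześ and Kudenko, 2008] Grześ, M. and Kudenko, D. Multigrid reinforcement learning with reward shaping. *ICANN*.

[Gupta et al., 2022] Gupta, A., Pacchiano, A., Zhai, Y., Kakade, S. M., and Levine, S. Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. *NeurIPS*.

[Jambulapati and Tian, 2023] Jambulapati, A. and Tian, K. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. *NeurIPS*.

[Jin and Sidford, 2020] Jin, Y. and Sidford, A. Efficiently solving MDPs with stochastic mirror descent. *ICML*.

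[Kearns and Singh, 2002] Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49.

[Laud and DeJong, 2003] Laud, A. and DeJong, G. The influence of reward on the speed of reinforcement learning: An analysis of shaping. *ICML*.

[Li et al., 2020] Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.

[Mahadevan and Maggioni, 2005] Mahadevan, S. and Maggioni, M. Value function approximation with diffusion wavelets and Laplacian eigenfunctions. *NIPS*.

[Marthi, 2007] Marthi, B. Automatic shaping and decomposition of reward functions. *ICML*.

[Moldovan and Abbeel, 2012] Moldovan, T. M. and Abbeel, P. Safe exploration in Markov decision processes. *ICML*.

[Ng et al., 1999] Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

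[Rosenkrantz et al., 1977] Rosenkrantz, D. J., Stearns, R. E., and Lewis, P. M. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6(3).

[Rozhoň et al., 2022] Rozhoň, V., Grunau, C., Haeupler, B., Zuzic, G., and Li, J. Undirected (1+ε)-shortest paths via minor-aggregates. *STOC*.

[Sherman, 2017a] Sherman, J. Generalized preconditioning and undirected minimum-cost flow. *SODA*.

[Sherman, 2017b] Sherman, J. Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. *STOC*.

[Tarbouriech et al., 2021] Tarbouriech, J., Pirotta, M., Valko, M., and Lazaric, A. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*.

[van den Brand et al., 2021] van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., and Wang, D. Minimum cost flows, MDPs, and ℓ₁-regression in nearly linear time for dense instances. *STOC*.

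[Zanette and Brunskill, 2019] Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*.

[Zurek and Chen, 2024] Zurek, M. and Chen, Y. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.

## Appendix A: Proof of necessity

We prove the second part of Theorem 7. The idea is to fix a potential first, and then choose rewards that make it the optimal value function.

Let A be the action set, and put η = 150ε/L, so that ηL ≤ 1/4. The MDP consists of n/L disjoint paths, each with states 1,…,L. At each state one *good* action, chosen uniformly and independently, moves right with probability 1/2 + η and left otherwise. Every other action moves each way with probability 1/2. A move off the end of a path leaves the state unchanged.

**Recoverability.** Fix a stationary policy, and let μ be its stationary distribution on one path. By detailed balance, the ratio of any two entries of μ is at most ((1+2η)/(1−2η))^L < 3. Hence μ(s) ≥ 1/(3L). If p_s ≥ 1/2 is the probability of moving right from s, the expected round trip between s and s+1 takes 1/(μ(s)p_s) ≤ 6L steps. So the MDP is D-recoverable.

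**Rewards.** For s = 0,…,L+1, put

$$\Phi(s)=-\frac{L^2}{8}\cos\frac{\pi(s-1/2)}{L}.$$

Then Φ(0) = Φ(1) and Φ(L+1) = Φ(L), so the following formulas also hold at the ends of the path. For 1 ≤ s ≤ L, let

$$\Delta(s)=\Phi(s+1)-\Phi(s-1)=\frac{L^2}{4}\sin\frac\pi L\,\sin\frac{\pi(s-1/2)}L\ \in\ \Big[0,\frac{\pi L}{4}\Big].$$

An ordinary action has PΦ = cos(π/L)Φ(s), and the good action adds ηΔ(s) to this. Give every action at s the reward

$$R(s)=\big(1-\gamma\cos(\pi/L)\big)\Phi(s)-\gamma\eta\Delta(s).$$

This reward reveals nothing about which action is good. Since H ≥ L²,

$$|R|\le(1+\pi^2/2)/8+\pi/16<1.$$

The expected shaped reward is 0 for good actions and −γηΔ(s) for the others. Hence V* = Φ.

Call s a *middle* state if L/4 < s ≤ 3L/4. At such a state, γηΔ(s) ≥ ηL/4. Suppose that a policy errs at w middle states of one path. Averaging (1) over μ shows that from some state of that path it loses at least

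$$H\cdot\frac{w}{3L}\cdot\frac{\eta L}{4}=\frac{H\eta w}{12}.\tag{8}$$

**Information.** Put t = |A|/(150η²), and suppose that the learner draws at most nt/10 samples. Fix a state s and the good actions at all other states. Modify the learner so that it halts without output if it requests more than t samples at s.

Let Q_a be the law of this experiment when a is good at s, and Q_0 its law when no action is good at s. Let N_a count the samples from (s,a). The relative entropy of a fair coin with respect to a coin of bias 1/2 + η is at most 3η². By the chain rule,

$$\mathrm{KL}(Q_0\,\|\,Q_a)\le3\eta^2\,\mathrm E_0[N_a],\qquad\text{where }\sum_a\mathrm E_0[N_a]\le t.$$

Pinsker's and Jensen's inequalities give

$$\frac1{|A|}\sum_aQ_a(\text{the output chooses }a\text{ at }s)\le\frac1{|A|}+\sqrt{\frac{3\eta^2t}{2|A|}}\le0.6.$$

So the original learner errs at s with probability at least 0.4, minus the probability that it samples s more than t times. On any run, at most n/10 states are sampled that often. The expected number of errors at middle states is therefore at least 0.4(n/2) − n/10 = n/10, which is L/10 per path.

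By (8), the expected loss at the worst state is at least HηL/120 > εH. This holds on average over the choice of good actions, and hence for some choice. A successful learner thus needs more than nt/10 = Ω(qD²/ε²) samples. □
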